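# An Analysis of Low-Rank SOC Constraints for MAP Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Kolmogorov and Torr showed that the standard linear programming relaxation for MAP estimation, LP-S, dominates second order cone (SOC) constraints defined on a tree. They proposed stronger constraints on cycles (SOCP-C) and cliques (SOCP-Q), and asked for the best SOC constraints for a given problem. We bound what any set of such constraints of total rank $r$ can add to LP-S, even if the constraints are dense and are chosen after seeing the potentials.

For two labels we prove that (i) they add nothing if the random field has no cycle of length at most $r+2$; and (ii) they add at most $r(\Delta^2-1)B/4$, where $\Delta$ is the maximum degree and $B$ is the largest range of a pairwise potential. Both statements are best possible, and the extremal examples are the SOCP-C and SOCP-Q constraints respectively. For any number of labels, the statements hold with $4r+2$ and $r\Delta^2B/2$. The proof of (i) rests on an extension of Mantel's theorem to positive semidefinite matrices of rank $r$.

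## 1 Introduction

Maximum a posteriori (MAP) estimation in a discrete random field is NP-hard, and is usually approached through convex relaxations. Semidefinite relaxations are accurate but expensive. A cheaper option is to impose only some consequences of the semidefinite constraint, as SOC constraints [7, 8] or as linear cuts [11]. Kumar, Kolmogorov and Torr [8] found that several natural choices give no improvement over linear programming. In this work we study how much any choice of a given size can achieve.

We consider a conditional random field (CRF) with $n$ variables, $h$ labels and neighbourhood graph $\mathcal E$. A labelling $f$ has energy
$$\sum_a\theta_a(f(a))+\sum_{\{a,b\}\in\mathcal E}\theta_{ab}(f(a),f(b)).$$
The potentials are arbitrary. We write $B$ for the largest value of $\max\theta_{ab}-\min\theta_{ab}$ over the edges. Sums over edges count each edge once, while $\sum_{a,b}$ runs over all ordered pairs, including $a=b$.

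### 1.1 Linear Programming Relaxation

Let $\mathcal L$ be the polytope whose points $\mu$ consist of a distribution $p_a$ on the labels of each variable and a table $\mu_{ab}=\mu_{ba}^\top$ for each pair $a\ne b$. Each table must be a *coupling*, i.e. a joint distribution with marginals $p_a$ and $p_b$. We set $\mu_{aa}=\operatorname{diag}(p_a)$. The LP-S relaxation minimizes
$$e(\mu)=\sum_a\mathbb E_{p_a}\theta_a+\sum_{\{a,b\}\in\mathcal E}\mathbb E_{\mu_{ab}}\theta_{ab}$$
over $\mathcal L$.

In [8] only neighbouring pairs need to be couplings. Requiring this of all pairs leaves the value of LP-S unchanged. It can only strengthen the relaxations below, so our upper bounds hold under either convention.

### 1.2 Second Order Cone Programming Relaxations

The variables $(\mathbf x,\mathbf X)$ of [8] are given by $p_a(i)=(1+x_{a;i})/2$ and $\mu_{ab}(i,j)=(1+x_{a;i}+x_{b;j}+X_{ab;ij})/4$. An $nh\times nh$ matrix $C=UU^\top$ defines the SOC constraint $\|U^\top\mathbf x\|^2\le C\bullet\mathbf X$. Equivalently,
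$$C\bullet\Sigma(\mu)\ge0,\qquad\text{where }\Sigma(\mu)_{ab;ij}=\mu_{ab}(i,j)-p_a(i)p_b(j).\tag{1}$$
We consider the relaxations obtained by adding (1) to LP-S for every matrix in a family $\mathcal C=\{C^1,\dots,C^m\}$. The family may depend on the potentials in any way.

## 2 Comparing Relaxations

We associate three objects with a family $\mathcal C$.

- Its *gain* is the optimal value after adding the constraints, minus the optimal value of LP-S. In the language of [8], LP-S *dominates* the new relaxation when the gain is always zero.
- Its *rank* is the rank of $\sum_kC^k$. This is at most the total number of columns of the matrices $U^k$, so it bounds the total size of the cones from below.
- Its *graph* $G(\mathcal C)$ consists of the edges $\{a,b\}\in\mathcal E$ for which some $C^k$ has a nonzero $(a,b)$ block. It is the union of the graphs $G^k$ of [8]. Blocks of non-neighbouring pairs are unrestricted.

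Throughout, $r\ge1$ and $\Delta\ge1$. The girth of a forest is infinite.

**Our Results:** For two labels, section 3 gives an exact formula for the largest gain of rank $r$ on any graph. Section 4 proves that the gain is zero when $G(\mathcal C)$ has girth at least $r+3$ (two labels) or $4r+3$ (any number of labels). Section 5 bounds the gain in terms of the rank and the degree, independently of $n$ and $h$. Section 6 shows that the cycle and clique constraints of [8] attain the two-label bounds.

The closest earlier results are Theorems 4 and 5 of [8], which treat trees and certain cycles without regard to rank. For bilinear programs, Watanabe et al. [13] characterize through forests when the full semidefinite constraint strengthens the linear relaxation. For matrices that vanish on non-neighbouring pairs, the link between a cycle of length $g$ and rank $g-2$ is classical [1]. The difficulty here is that the matrices may be dense.

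The size lower bounds of [2] concern linear relaxations fixed before the objective is known. Instance-specific cuts are constructed in [4], and the depth of individual dense cuts beyond the semidefinite relaxation is bounded in [5]. We know of no earlier bound in terms of rank that holds for every instance and every choice of SOC constraints.

**Notation:** Suppose that $\mathcal C$ has rank at most $r$. Every nonnegative combination $C$ of its members is then the Gram matrix of vectors $u_a(i)\in\mathbb R^r$. We view $u_a$ as a random vector whose label is drawn from $p_a$, so that
$$C\bullet\Sigma(\mu)=V(\mu):=\sum_{a,b}\operatorname{Cov}_{\mu_{ab}}(u_a,u_b),$$
where $\operatorname{Cov}(u,u')=\mathbb E\langle u,u'\rangle-\langle\mathbb Eu,\mathbb Eu'\rangle$. Let $\mu^*$ be an optimal vertex of $\mathcal L$. Its entries are rational.

**Lemma 1:** *If for every such $C$ there is a $\mu\in\mathcal L$ with $e(\mu)-V(\mu)\le e(\mu^*)+\gamma$, then the gain is at most $\gamma$.*

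*Proof.* The Lagrangian $e(\mu)-\sum_k\nu_kC^k\bullet\Sigma(\mu)$ is convex and continuous on the compact convex set $\mathcal L$, and affine in $\nu\ge0$. By the minimax theorem, the constrained optimum is its $\sup_\nu\min_\mu$. ∎

We always obtain $\mu$ from $\mu^*$ by changing tables while keeping the distributions $p_a$. Changing the table of an edge costs at most $B$ times the total variation distance, denoted $\mathrm{TV}$. By scaling we assume $B\le1$ in the proofs.

An edge of $\mathcal E$ outside $G(\mathcal C)$ has zero covariance under every table. In Theorems 1, 3 and 4 we therefore treat it as a non-edge, and restore its table at the end without changing $V$.

## 3 LP-S vs. Low-Rank SOCP for Two Labels

We first remove the potentials from the problem. For a graph $G$ with edge set $E$ and vectors $\xi_a\in\mathbb R^r$, put $c_{ab}=\langle\xi_a,\xi_b\rangle$ and
$$\Gamma_G(\xi)=\sum_{\{a,b\}\in E}\min(4|c_{ab}|,1)-\sum_{a,b}|c_{ab}|.$$
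We use the convention $\operatorname{sgn}0=1$.

**Theorem 1:** *Over all two-label CRFs with $B\le1$ and all families of rank at most $r$ with $G(\mathcal C)\subseteq G$, the supremum of the gain equals $\sup_\xi\Gamma_G(\xi)$.*

*Proof.* For the upper bound we may take $G=G(\mathcal C)$, since $\Gamma_G$ increases with $G$. Name the labels of each variable $0$ and $1$ so that $q_a:=p_a(1)\le1/2$. Put $\xi_a=(u_a(1)-u_a(0))/2$. The couplings of $p_a$ and $p_b$ are parametrized by
$$\mu_{ab}(1,1)=\min(q_a,q_b)\,\frac{1+Y_{ab}}2,\qquad Y_{ab}\in[-1,1],$$
and we set $Y_{aa}=1$.

Draw $\tau$ uniformly from $(0,1/2)$, and let $S=\{a:q_a>\tau\}$ and $\sigma=\sum_{a\in S}\xi_a$. Then $\Pr(a,b\in S)=2\min(q_a,q_b)$, so
$$V(\mu)=\sum_{a,b}4c_{ab}\big(\mu_{ab}(1,1)-q_aq_b\big)=\mathbb E\sum_{a,b\in S}c_{ab}Y_{ab}+\mathbb E\|\sigma\|^2-\|\mathbb E\sigma\|^2\ \ge\ \mathbb E\sum_{a,b\in S}c_{ab}Y_{ab}.$$
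Keep the table of $\mu^*$ on each edge with $4|c_{ab}|<1$, and set $Y_{ab}=\operatorname{sgn}c_{ab}$ on all other pairs. A changed edge has $\mathrm{TV}\le2\min(q_a,q_b)=\Pr(a,b\in S)$. A kept edge has $-2c_{ab}Y_{ab}\le4|c_{ab}|-2|c_{ab}|$. Hence
$$e(\mu)-V(\mu)-e(\mu^*)\le\mathbb E\,\Gamma_G(\xi^S),$$
where $\xi^S$ equals $\xi$ on $S$ and zero elsewhere. Lemma 1 gives the upper bound.

Conversely, fix $\xi$. Let $s_a=1$ for label $1$ and $s_a=-1$ otherwise. Take zero unary potentials, and let each edge of $G$ cost $w_{ab}=\min(4|c_{ab}|,1)$ if $s_as_b=\operatorname{sgn}c_{ab}$ and zero otherwise. Uniform marginals show that LP-S has value zero.

Add the single constraint given by $u_a(1)=2\xi_a$ and $u_a(0)=0$. With $X_{ab}=\mathbb E_{\mu_{ab}}s_as_b\in[-1,1]$, it implies $\sum_{a,b}c_{ab}X_{ab}\ge0$. Thus every feasible $\mu$ satisfies
$$e(\mu)\ge\sum_{\{a,b\}\in E}w_{ab}\frac{1+\operatorname{sgn}(c_{ab})X_{ab}}2-\sum_{a,b}c_{ab}X_{ab}.$$
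Since $w_{ab}\le4|c_{ab}|$, the right side is smallest at $X_{ab}=\operatorname{sgn}c_{ab}$, where it equals $\Gamma_G(\xi)$. ∎

## 4 SOCP Relaxations over Graphs without Short Cycles

By Theorem 1, a positive gain for two labels requires a Gram matrix that has more than half of its absolute mass on the edges. We now show that this forces a short cycle.

**Theorem 2:** *Let $G$ have girth at least $r+3$, and let $\xi_a\in\mathbb R^r$. Then*
$$4\sum_{\{a,b\}\in E}|\langle\xi_a,\xi_b\rangle|\le\sum_{a,b}|\langle\xi_a,\xi_b\rangle|.$$

For $r=1$ and $\xi_a=1$ this is Mantel's bound $|E|\le n^2/4$ for triangle-free graphs [9]. Its weighted form is due to Motzkin and Straus [10]. Rank-constrained variants with squared entries and the clique number are studied in [3]. The proof needs two lemmas, of which the first is the usual first-order step of the Motzkin–Straus argument.

**Lemma 2:** *If the entries of a symmetric matrix $K$ have negative sum, there is a nonzero $t\ge0$ such that $(Kt)_a<0$ whenever $t_a>0$.*

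*Proof.* Minimize $t^\top Kt$ over the probability simplex. On the support of a minimizer, $(Kt)_a=t^\top Kt<0$. ∎

**Lemma 3:** *Let $\lambda=(\lambda_0,\dots,\lambda_{L+1})$ be nonzero, with $\lambda_0=\lambda_{L+1}=0$. There is a matrix $Z=P+\lambda w^\top+w\lambda^\top$, with $P\succeq0$, whose diagonal $d$ is nonnegative and nonzero and satisfies*
$$d_0=d_{L+1}=0,\qquad|Z_{kl}|\le\frac{d_k+d_l}2,\qquad Z_{k,k+1}=\frac{d_k+d_{k+1}}2.$$

*Proof.* Ignoring zeros, split $\lambda$ into maximal runs of one sign. In each run choose an index where $|\lambda_k|$ is largest. Call these indices $k_1<\dots<k_m$, and add $k_0=0$ and $k_{m+1}=L+1$.

Put $\alpha_i=\lambda_{k_i}$. Then $\alpha_i=s_i|\alpha_i|$ for an alternating sequence of signs $s_0,\dots,s_{m+1}$. Define
$$Y=2\operatorname{diag}(|\alpha|)-\tfrac12(\alpha s^\top+s\alpha^\top).$$
We have $Y_{ii}=|\alpha_i|$, and $Y_{ij}=-s_is_j(|\alpha_i|+|\alpha_j|)/2$ for $i\ne j$. In particular,
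$$|Y_{ij}|=\frac{|\alpha_i|+|\alpha_j|}2\ \text{ for all }i,j,\qquad Y_{ij}\ge0\ \text{ if }|i-j|\le1.\tag{2}$$

For $k_i\le k\le k_{i+1}$, the number $\lambda_k$ lies between the distinct numbers $\alpha_i$ and $\alpha_{i+1}$. Let row $k$ of a matrix $W$ be the unique probability vector supported on $\{i,i+1\}$ with $(W\alpha)_k=\lambda_k$. At $k=k_i$ this is the $i$-th unit vector under either of the two definitions.

Take $Z=WYW^\top$, which has the required form because $W\alpha=\lambda$. Put $d=W|\alpha|$. By (2), $|Z_{kl}|\le(d_k+d_l)/2$. Moreover $Z_{kl}=(d_k+d_l)/2$ whenever $k$ and $l$ lie in a common interval $[k_i,k_{i+1}]$, which covers $l=k$ and $l=k+1$. Finally $d_{k_i}=|\alpha_i|$, so $d$ is nonzero and vanishes at both ends. ∎

*Proof of Theorem 2.* Let $K_{ab}=-|c_{ab}|$ on edges and $K_{ab}=|c_{ab}|$ on all other pairs, including the diagonal. Suppose that the entries of $K$ have negative sum. Take $t$ from Lemma 2, replace $\xi_a$ by $t_a\xi_a$, and delete the vertices with $t_a=0$. Now every row of $K$ has negative sum.

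Changing the sign of a vector does not change $K$. If the remaining graph were a forest, we could choose signs so that $c_{ab}\le0$ on all edges. This would give $\sum_{a,b}K_{ab}\ge\|\sum_a\xi_a\|^2\ge0$. So the graph contains a cycle.

Put $L=r+1$, so that the girth is at least $L+2$. We construct disjoint layers $A_0,\dots,A_{L+1}$ by a breadth-first search to depth $D+1$.

- If $L=2D+1$, search from a vertex $o$ of the cycle, and let $o'$ be one of its neighbours on the cycle. A vertex at depth $j$ goes into $A_{D+1-j}$ if it lies in the branch of $o'$, and into $A_{D+1+j}$ otherwise.
- If $L=2D+2$, search from both ends of an edge $\{o',o''\}$ of the cycle, and include this edge in the search tree. A vertex at depth $j$ goes into $A_{D+1-j}$ on the side of $o'$, and into $A_{D+2+j}$ on the side of $o''$.

In both cases $A_1\cup\dots\cup A_L$ is the set of vertices of depth at most $D$. An edge outside the search tree with an endpoint in this set would close a cycle of length at most $L+1$. Hence every edge meeting $A_1\cup\dots\cup A_L$ belongs to the tree and joins consecutive layers. Following the cycle in its two directions shows that all layers are nonempty.

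Choose signs so that $c_{ab}\le0$ on the tree, and put $\eta_k=\sum_{a\in A_k}\xi_a$. Since $L>r$, there is a nontrivial relation $\sum_{k=1}^L\lambda_k\eta_k=0$. For the matrix $Z$ of Lemma 3,
$$\sum_{k,l}Z_{kl}\langle\eta_k,\eta_l\rangle=\sum_{k,l}P_{kl}\langle\eta_k,\eta_l\rangle\ge0.\tag{3}$$

For $a\in A_k$ and $b\in A_l$ we claim that
$$Z_{kl}\,c_{ab}\le\frac{d_k+d_l}2K_{ab}.$$
If $\{a,b\}$ is not an edge, this follows from the bound on $|Z_{kl}|$. On a tree edge it is an equality. On any other edge $k,l\in\{0,L+1\}$, and both sides vanish.

Summing and using the symmetry of $K$, the left side of (3) is at most
$$\sum_{k=1}^Ld_k\sum_{a\in A_k}\ \sum_{b\in A_0\cup\dots\cup A_{L+1}}K_{ab}\ \le\ \sum_{k=1}^Ld_k\sum_{a\in A_k}\sum_bK_{ab}\ <\ 0.$$
The first inequality holds because a vertex $b$ outside the layers is not adjacent to $a$. This contradicts (3). ∎

To handle more labels we need a way of modifying a coupling $\nu$ of $p_a$ and $p_b$. Draw $(i,j)$ and $(i',j')$ independently from $\nu$, and put $\delta_a=u_a(i)-u_a(i')$ and $\delta_b=u_b(j)-u_b(j')$. Then $\operatorname{Cov}_\nu(u_a,u_b)=\frac12\mathbb E\langle\delta_a,\delta_b\rangle$.

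**Lemma 4:** *Let $H$ be an event that is invariant under exchanging the two draws. There is a coupling $\nu'$ with $\mathrm{TV}(\nu,\nu')\le\Pr(H)$ and*
$$\operatorname{Cov}_{\nu'}(u_a,u_b)=\tfrac12\mathbb E\big[\langle\delta_a,\delta_b\rangle\mathbf 1_{H^c}\big].$$

*Proof.* Output $(i,j')$ on $H$ and $(i,j)$ otherwise. By invariance the marginals are preserved, and the covariance changes by $-\mathbb E[\langle u_a(i),\delta_b\rangle\mathbf 1_H]=-\frac12\mathbb E[\langle\delta_a,\delta_b\rangle\mathbf 1_H]$. ∎

**Theorem 3:** *A family $\mathcal C$ of rank at most $r$ has zero gain, for all potentials, if (i) $h=2$ and $G(\mathcal C)$ has girth at least $r+3$; or (ii) $h$ is arbitrary and $G(\mathcal C)$ has girth at least $4r+3$.*

*Proof.* In case (i), Theorem 2 gives $\Gamma_{G(\mathcal C)}\le0$, and Theorem 1 applies.

For (ii), write $G=G(\mathcal C)$. We keep all edge tables of $\mu^*$ and choose the other tables so that $V(\mu)\ge0$. We use the standard representation of a rational point of LP-S by a graph cover [12].

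Let $N$ be a common denominator of $\mu^*$. Give each variable a set $\Omega_a$ of $N$ atoms, of which $Np_a(i)$ carry label $i$. For each edge of $G$ choose a bijection between $\Omega_a$ and $\Omega_b$ that induces $\mu^*_{ab}$. Acting on both coordinates, these bijections define a cover $\widetilde G$ of $G$ with fibres $\Omega_a\times\Omega_a$. To a vertex $x$ over $a$ with labels $(i,i')$, attach the vector $\delta_x=u_a(i)-u_a(i')$.

By the girth assumption, any two vertices of $G$ are joined by at most one non-backtracking walk of length at most $2r+1$. If $2\le\operatorname{dist}(a,b)\le2r+1$, compose the bijections along this walk to obtain a coupling, and apply Lemma 4 with $H=\{\langle\delta_a,\delta_b\rangle<0\}$. For more distant pairs use the product table.

Paths in $\widetilde G$ project to non-backtracking walks in $G$. Therefore $2N^2V(\mu)=\sum_{x,y}K_{xy}$, where, with distances measured in $\widetilde G$,
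$$K_{xy}=\begin{cases}\langle\delta_x,\delta_y\rangle&\text{if }\operatorname{dist}(x,y)\le1,\\ \max(\langle\delta_x,\delta_y\rangle,0)&\text{if }2\le\operatorname{dist}(x,y)\le2r+1,\\ 0&\text{otherwise.}\end{cases}$$

Suppose that this sum is negative. Take $t$ from Lemma 2 and a vertex $o$ with $t_o>0$. Let $S_k$ be the ball of radius $k$ around $o$, and put $z_k=\sum_{x\in S_k}t_x\delta_x$ for $0\le k\le r+1$.

Fix $k<l\le r+1$ and $x\in S_k$. If $y\in S_l$, then $\operatorname{dist}(x,y)\le2r+1$, so $\langle\delta_x,\delta_y\rangle\le K_{xy}$. If $y\notin S_l$, then $\operatorname{dist}(x,y)\ge2$, so $K_{xy}\ge0$. Hence
$$\langle z_k,z_l\rangle\le\sum_{x\in S_k}t_x(Kt)_x<0.$$
But $\mathbb R^r$ contains at most $r+1$ vectors with pairwise negative inner products, and we have found $r+2$. So $V(\mu)\ge0$, and Lemma 1 applies with $\gamma=0$. ∎

When $G(\mathcal C)$ is a forest, Theorem 3 applies at every rank. This recovers the domination of constraints on a tree proved in [8].

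## 5 SOCP Relaxations over Graphs of Bounded Degree

When short cycles are present the gain can be positive. We now show that it grows at most linearly with the rank, however many variables each constraint involves.

**Theorem 4:** *Let $\mathcal C$ have rank at most $r$, and let $G(\mathcal C)$ have maximum degree at most $\Delta$. The gain is at most (i) $r(\Delta^2-1)B/4$ if $h=2$; and (ii) $r\Delta^2B/2$ for arbitrary $h$.*

*Proof of (i).* Write $\Gamma_G(\xi)=F-Q$, where $F$ is the sum over edges and $Q=\sum_{a,b}|c_{ab}|$. Put $t_a=\|\xi_a\|$ and discard zero vectors. Since $\min(4t_at_b,1)\le2\sqrt{t_at_b}\le t_a+t_b$, we have $F\le\Delta\sum_at_a$. The standard frame-potential estimate gives
$$Q\ge\sum_{a,b}\frac{c_{ab}^2}{t_at_b}=\Big\|\sum_a\frac{\xi_a\xi_a^\top}{t_a}\Big\|_F^2\ge\frac{(\sum_at_a)^2}r\ge\frac{F^2}{r\Delta^2}.\tag{4}$$
We also have $F\le4\sum_E|c_{ab}|\le2\Delta\sum_at_a^2$. Keeping only the diagonal and the edges in $Q$ gives
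$$Q\ge\frac F{2\Delta}+\frac F2.\tag{5}$$

Let $F_0=r\Delta(\Delta+1)/2$. If $F\le F_0$, then (5) gives $F-Q\le F_0(\Delta-1)/(2\Delta)=r(\Delta^2-1)/4$. If $F\ge F_0$, use (4): the function $F-F^2/(r\Delta^2)$ is decreasing in this range and equals $r(\Delta^2-1)/4$ at $F_0$. Theorem 1 completes the proof.

*Proof of (ii).* Translating $u_a$ does not change any covariance. We may thus assume that $z=0$ minimizes $\mathbb E\|u_a-z\|$, and we put $t_a=\mathbb E\|u_a\|$. The subgradient condition for this minimum provides vectors $\varphi_a(i)$ with
$$\|\varphi_a(i)\|\le1,\qquad\mathbb E\varphi_a=0,\qquad\langle u_a(i),\varphi_a(i)\rangle=\|u_a(i)\|.$$
The matrix $M_a=\mathbb E\,u_a\varphi_a^\top$ has trace $t_a$, and
$$\|M_a\|_F^2\le t_a^2\le\big(\mathbb E\|u_a-\mathbb Eu_a\|\big)^2\le\operatorname{Var}u_a.$$

The table
$$\pi_{ab}(i,j)=p_a(i)\,p_b(j)\big(1+\langle\varphi_a(i),\varphi_b(j)\rangle\big)$$
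is a coupling with covariance $M_a\bullet M_b$. Use it on all non-edges. With $T=\sum_a\operatorname{tr}M_a$ we have $\|\sum_aM_a\|_F^2\ge T^2/r$. Hence, for any choice of edge tables,
$$e(\mu)-V(\mu)-e(\mu^*)\le\sum_{\{a,b\}\in E}\ell_{ab}-\frac{T^2}r,\tag{6}$$
where
$$\ell_{ab}=\mathrm{TV}(\mu_{ab},\mu^*_{ab})+2M_a\bullet M_b-2\operatorname{Cov}_{\mu_{ab}}(u_a,u_b).$$

Fix an edge and put $s=t_a+t_b$. If $s\ge1/\sqrt2$, take $\mu_{ab}=\pi_{ab}$, which gives $\ell_{ab}\le1\le\sqrt2\,s$.

Otherwise apply Lemma 4 to $\mu^*_{ab}$ with $H=\{-\langle\delta_a,\delta_b\rangle\ge1\}$. Then
$$\mathrm{TV}-2\operatorname{Cov}\le\mathbb E\min(-\langle\delta_a,\delta_b\rangle,1)\le\mathbb E\,\frac{\|\delta_a\|+\|\delta_b\|}2\le s.$$
Also $2M_a\bullet M_b\le2t_at_b\le s^2/2$, so $\ell_{ab}\le s+s^2/2\le\sqrt2\,s$.

Thus (6) is at most $\sqrt2\,\Delta T-T^2/r\le r\Delta^2/2$, and Lemma 1 applies. ∎

A linear eigenvector cut $v_0^2+2v_0v^\top\mathbf x+v^\top\mathbf Xv\ge0$ is implied by the rank-one constraint with $C=vv^\top$. On every CRF of maximum degree $\Delta$ with $B>0$, raising the LP-S bound by $\varepsilon n$ therefore takes at least $2\varepsilon n/(\Delta^2B)$ such cuts, whatever rule selects them.

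A similar limit holds when LP-S has already been tightened. Given a list of subgraphs of $\mathcal E$, the *cluster relaxation* requires the edge tables of each listed subgraph to be marginals of a joint distribution. Listing all cycles, for example, enforces the cycle inequalities on the cycles of the CRF.

**Theorem 5:** *Let $\mathcal E$ have maximum degree at most $\Delta$. For any $h$, a family of rank at most $r$ raises the value of any cluster relaxation by at most $9r\Delta^2B/8$.*

*Proof.* Lemma 1 holds with the cluster polytope in place of $\mathcal L$ and its optimum in place of $\mu^*$. Define $t_a$ and $\varphi_a$ as above. Put $\tau_a=\min(t_a,1/\sqrt2)$, and multiply $\varphi_a$ by $\tau_a/t_a$ when $t_a>\tau_a$. Now $\operatorname{tr}M_a=\tau_a$ and $\|M_a\|_F\le\tau_a$, and (6) holds with $E=\mathcal E$.

We obtain the edge tables from $\mu^*$ by applying the following rule independently at each variable. Given the label $i$, draw a fresh label $i'$ from $p_a$.

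- If $t_a>1/\sqrt2$, always replace $i$ by $i'$.
- Otherwise call a label *heavy* if its vector has norm greater than $\sqrt2$, and *light* if not. Replace $i$ by $i'$ when at least one of the two is heavy.

This preserves $p_a$. It also preserves the cluster constraints, since the same rule can be applied to each joint distribution.

Let $\rho_a$ be the probability of replacement, and let $\bar u_a(i)$ be the expected value of $u_a$ at the new label. We claim that $\rho_a+\operatorname{Var}\bar u_a\le\sqrt2\,\tau_a$. In the first case both sides equal $1$.

In the second case, let $q$ be the probability of a heavy label. Then $\rho_a\le2q\le\sqrt2\,\mathbb E[\|u_a\|\mathbf 1_{\rm heavy}]$. The vector $\bar u_a-\mathbb Eu_a$ is zero on heavy labels and equals $(1-q)(u_a-\mathbb E[u_a\mid\text{light}])$ on light ones. So
$$\operatorname{Var}\bar u_a\le\mathbb E[\|u_a\|^2\mathbf 1_{\rm light}]\le\sqrt2\,\mathbb E[\|u_a\|\mathbf 1_{\rm light}],$$
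which proves the claim.

The new table of an edge has $\mathrm{TV}\le\rho_a+\rho_b$, and its covariance is $\operatorname{Cov}_{\mu^*_{ab}}(\bar u_a,\bar u_b)\ge-(\operatorname{Var}\bar u_a+\operatorname{Var}\bar u_b)/2$. Hence
$$\ell_{ab}\le\sqrt2(\tau_a+\tau_b)+\tau_a^2+\tau_b^2\le\frac3{\sqrt2}(\tau_a+\tau_b).$$
So (6) is at most $3\Delta T/\sqrt2-T^2/r\le9r\Delta^2/8$. ∎

## 6 Some Extremal SOC Constraints

We now show that neither two-label bound can be improved. Both examples use the potentials from the second half of the proof of Theorem 1, for which $B=1$.

### 6.1 The SOCP-C Constraint

On a cycle of length $g\ge3$, let $D_g$ be the symmetric matrix with entry $1$ on the edges $\{k,k+1\}$, entry $(-1)^{g-1}$ on the edge $\{g,1\}$, and zeros elsewhere. Its eigenvalues are $-2\cos((2j+1)\pi/g)$ for $0\le j<g$, and the smallest has multiplicity two. The SOCP-C matrix of [8],
$$C=2\cos(\pi/g)\,I+D_g,$$
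therefore has rank $r=g-2$. If $\xi$ has Gram matrix $C/4$, then
$$\Gamma_G(\xi)=g-\frac{2g\cos(\pi/g)+2g}4=g\sin^2\frac\pi{2g}>0.$$
So Theorems 2 and 3(i) fail at girth $r+2$, for every $r$. For two labels, the SOCP-C constraint has the smallest rank with which LP-S can be improved on any graph of girth $g$.

This example also explains why $G(\mathcal C)$ is defined as a union. Cholesky elimination writes $C$ as a sum of $g-2$ rank-one matrices supported on the triples $\{k,k+1,g\}$. For $g\ge4$ each of these has an acyclic graph, yet together they imply the cycle constraint. When constraints share entries of $\mathbf X$ on non-neighbouring pairs, a condition on their individual graphs is not enough for domination.

### 6.2 The SOCP-Q Constraint

Let $G$ consist of $r$ disjoint cliques on $\Delta+1$ vertices. On the $m$-th clique, let every $\xi_a$ be half the $m$-th unit vector. The corresponding potentials charge $1$ for each edge whose labels agree, and
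$$\Gamma_G(\xi)=r\left(\frac{\Delta(\Delta+1)}2-\frac{(\Delta+1)^2}4\right)=\frac{r(\Delta^2-1)}4.$$
Up to scale, the constraint defined by $\xi$ is the sum of $r$ clique constraints of SOCP-Q, namely inequality (33) of [8], each of rank one. Added to LP-S, these $r$ constraints attain the bound of Theorem 4(i) exactly.

## 7 Discussion

We have bounded what SOC constraints of a given rank can add to LP-S, uniformly over all potentials and all ways of choosing the constraints. For two labels, the constructions of Kumar, Kolmogorov and Torr are extremal. Their cycle constraint has the least useful rank for a given girth, and their clique constraint has the largest possible gain per unit of rank for a given degree. Dense constraints involving the whole random field do no better on either measure.

For three or more labels our constants may not be sharp. The examples of section 6 carry over by duplicating label $0$. The girth that guarantees domination therefore lies between $r+3$ and $4r+3$, and the largest gain lies between $r(\Delta^2-1)B/4$ and $r\Delta^2B/2$. We do not know whether additional labels help. Our results also do not cover relaxations that link the tables of non-neighbouring pairs by further linear constraints, such as triangle inequalities on all triples of variables.
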